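\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\wtd}{\widetilde}

\title{An algebraic proof of the monotonicity of Lawson's iteration
for polynomial and rational minimax approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The {\tt d-Lawson} iteration is a reweighting method for the dual of the
discrete rational minimax approximation problem. Zhang and Han
[arXiv:2401.00778] proved that
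\begin{itemize}
\item[(i)] in the polynomial case, no Lawson exponent $\beta\in[0,2]$
decreases the dual value, and $\beta=1$ maximizes a lower bound for the next
value, and
\item[(ii)] in the rational case, under nondegeneracy assumptions, a step with
small $\beta>0$ does not decrease the dual value, and leaves it unchanged only
if complementary slackness holds.
\end{itemize}
We give a short, self-contained proof of these results. Both monotonicity
statements follow by summing one identity for three complex numbers over the
nodes, with no differentiation and no perturbation theory. The proof also
yields an explicit range of exponents in terms of an eigenvalue gap, and a
four-node example shows that this range must depend on the iterate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $x_1,\dots,x_m\in\bbC$ be distinct nodes with data $f_1,\dots,f_m\in\bbC$,
and let $\bbP_n$ be the space of complex polynomials of degree at most $n$.
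For $m\ge n_1+n_2+2$, the discrete rational minimax approximation problem is
\begin{equation}\label{eq:minimax}
\eta_\infty=\inf_{p\in\bbP_{n_1},\ 0\not\equiv q\in\bbP_{n_2}}\
\max_{1\le j\le m}\left|f_j-(p/q)(x_j)\right|.
\end{equation}
A rational function attaining the infimum is called a minimax approximant.
The case $n_2=0$ is the linear (polynomial) problem.

Lawson's iteration \cite{laws} treats the linear problem by a sequence of
weighted least-squares fits. After each fit, the weight of a node is
multiplied by the $\beta$th power of the error there. The convergence theory
for the original choice $\beta=1$ is classical \cite{clin,rice}. Among the
rational versions are the AAA-Lawson algorithm \cite{fntb,natr} and the
{\tt d-Lawson} iteration of Zhang, Yang, Yang and Zhang \cite{zyyz}. The
latter seeks to maximize a dual function $d_2(\bw)\le\eta_\infty^2$ of the
weight vector $\bw$, and there is no duality gap under Ruttan's sufficient
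condition \cite{rutt}.

The monotonicity of {\tt d-Lawson} was established by Zhang and Han
\cite[Proposition~4.2 and Theorem~5.1]{zhha}. They first derive a lower bound
for the next dual value from a dual characterization of least-squares
residuals and two orthogonality relations. In the rational case this bound
contains the next denominator, which depends on $\beta$ through an eigenvalue
problem. They therefore construct differentiable QR factors and a
differentiable eigenvector, expand the bound at $\beta=0$, and determine the
sign of the first-order term by a Chebyshev-type sum inequality. The later
analysis for matrix-valued data in \cite[Section~7]{zzzh} also starts from a
lower bound of this kind.

In this paper we reprove the results of \cite{zhha}, under the same
assumptions, by comparing two Hermitian forms $H$ and $G$ that do not depend
on $\beta$. A scalar identity shows that a positive multiple of the gain in
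the dual value is at least $H-\kappa(\beta)G$, evaluated at the next
numerator and denominator. The number $\kappa(\beta)$ is explicit, and
\begin{itemize}
\item[(i)] in the linear case, $G=H$, and $\kappa(\beta)\le1$ for
$\beta\in[0,2]$;
\item[(ii)] in the rational case, $G$ is at most a constant times $H$, and
$\kappa(\beta)\to0$ as $\beta\to0^+$.
\end{itemize}
Thus nothing has to be known about how the next approximant varies with
$\beta$. The form $H$ and its semidefiniteness come from
\cite[Proposition~3.1]{zyyz}. The scalar identity is the classical one for
automorphisms of the unit disc (see, e.g., \cite[Chapter~I]{garn}); we are not
aware of an earlier use of it for Lawson's iteration. Both facts are verified
below.

Section~\ref{sec:dual} recalls the dual function and the iteration, and
section~\ref{sec:bound} proves the basic inequality. The linear and rational
cases are treated in sections~\ref{sec:linear} and~\ref{sec:rational}, and
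section~\ref{sec:concl} concludes.

{\bf Notation}. Polynomials and rational functions are regarded as functions
on the nodes, with $y_j=y(x_j)$, and $f$ is the function with values $f_j$.
A weight vector $\bw$ belongs to the simplex
$\mathcal S=\{\bw\in\bbR^m:\ w_j\ge0,\ \sum_jw_j=1\}$. We put
$\langle y,z\rangle_{\bw}=\sum_jw_j\bar y_jz_j$,
$\|y\|_{\bw}^2=\langle y,y\rangle_{\bw}$, $\|y\|_\infty=\max_j|y_j|$ and
$V=\bbP_{n_1}\times\bbP_{n_2}$.

\section{The dual function and the {\tt d-Lawson} iteration}\label{sec:dual}

\subsection{The dual function}

The dual function of \cite{zyyz} is
\begin{equation}\label{eq:dual}
d_2(\bw)=\min\left\{\|fv-u\|_{\bw}^2:\ (u,v)\in V,\ \|v\|_{\bw}=1\right\}.
\end{equation}
The minimum is attained, because only the values of $u$ and $v$ at nodes of
positive weight matter, and these stay bounded along a minimizing sequence.
Fix $\bw\in\mathcal S$ and a minimizer $(p,q)$, and put $c=\sqrt{d_2(\bw)}$.
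By homogeneity (and trivially when $\|v\|_{\bw}=0$),
\begin{equation}\label{eq:H}
H(u,v):=\|fv-u\|_{\bw}^2-c^2\|v\|_{\bw}^2\ge0\quad\text{on }V,
\qquad H(p,q)=0.
\end{equation}
If $u/v$ is in lowest terms and $\eta=\|f-u/v\|_\infty$ is finite, then $v$
vanishes at no node, and $0\le H(u,v)\le(\eta^2-c^2)\|v\|_{\bw}^2$. This gives
weak duality:
\begin{equation}\label{eq:weak}
c\le\eta_\infty.
\end{equation}

Let $A_{\bw}$ and $B_{\bw}$ be the matrices of the Hermitian forms
$\|fv-u\|_{\bw}^2$ and $\|v\|_{\bw}^2$ in a basis of $V$. As $H$ is positive
semidefinite, its zero set is the null space of its matrix
$A_{\bw}-c^2B_{\bw}$. So $d_2(\bw)$ is an eigenvalue of the pencil
$(A_{\bw},B_{\bw})$, and \emph{if this eigenvalue is simple}, then
\begin{equation}\label{eq:kernel}
H(u,v)=0\iff (u,v)\in\bbC\,(p,q).
\end{equation}

\subsection{One step of the iteration}

Throughout, $\bw=\bw^{(k)}$ is the current weight vector and
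$\cI=\{j:w_j>0\}$ is its support. The standing assumptions of \cite{zhha} are
\begin{itemize}
\item[({\bf A1})] $q_j\ne0$ for $1\le j\le m$;
\item[({\bf A2})] $|\cI|\ge\max\{n_1+1,n_2+1\}$.
\end{itemize}
The current approximant is $\xi=p/q$, and its errors are $r_j=|f_j-\xi_j|$.
A step of {\tt d-Lawson} with the \emph{Lawson exponent} $\beta\ge0$ produces
the vector $\wtd\bw=\bw^{(k+1)}$ with entries
\begin{equation}\label{eq:step}
\wtd w_j=\frac{w_jr_j^\beta}{\sum_iw_ir_i^\beta},\qquad 1\le j\le m,
\end{equation}
where $0^0=1$. As in \cite{zhha}, small weights are not filtered out. Since
$c^2=\sum_jw_j|q_j|^2r_j^2$, a step with $\beta>0$ is defined exactly when
$c>0$, which we assume from now on. We write $(\wtd p,\wtd q)$ for any
minimizer of \eqref{eq:dual} at $\wtd\bw$.

\section{A lower bound for the gain in the dual value}\label{sec:bound}

Put $\rho_j=r_j/c$ and $\gamma=\sum_jw_j\rho_j^\beta>0$, and define
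\[
\kappa_j=\frac{\rho_j^\beta-1}{\rho_j^2-1}\ge0\quad
(\kappa_j=0\text{ if }\rho_j=1),\qquad
\kappa(\beta)=\max_{j\in\cI}\kappa_j,\qquad
G(u,v)=\|\xi v-u\|_{\bw}^2.
\]

\begin{theorem}\label{thm:bound}
Under {\rm({\bf A1})}, for every $\beta\ge0$,
\begin{equation}\label{eq:bound}
\gamma\,\bigl(d_2(\wtd\bw)-d_2(\bw)\bigr)\ \ge\
H(\wtd p,\wtd q)-\kappa(\beta)\,G(\wtd p,\wtd q).
\end{equation}
\end{theorem}

\begin{proof}
Let $h_j=|f_j\wtd q_j-\wtd p_j|^2-c^2|\wtd q_j|^2$. Since
$\gamma\wtd w_j=w_j\rho_j^\beta$ and $\|\wtd q\|_{\wtd\bw}=1$,
\begin{equation}\label{eq:gain}
\gamma\,\bigl(d_2(\wtd\bw)-d_2(\bw)\bigr)=\sum_jw_j\rho_j^\beta h_j
=H(\wtd p,\wtd q)+\sum_jw_j(\rho_j^\beta-1)h_j.
\end{equation}
For all $a,y,z\in\bbC$ we have
\begin{equation}\label{eq:identity}
(|a|^2-1)(|y|^2-|z|^2)=|\bar ay-z|^2-|y-az|^2,
\end{equation}
because the cross terms on the right cancel. Take $a=(f_j-\xi_j)/c$,
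$y=f_j\wtd q_j-\wtd p_j$ and $z=c\,\wtd q_j$. Then $|a|=\rho_j$ and
$y-az=\xi_j\wtd q_j-\wtd p_j$, so
\[
(\rho_j^\beta-1)h_j=\kappa_j(\rho_j^2-1)h_j
\ge-\kappa_j|\xi_j\wtd q_j-\wtd p_j|^2.
\]
Substituting this into \eqref{eq:gain} gives \eqref{eq:bound}.
\end{proof}

\section{Monotonicity and the choice $\beta=1$ in the linear case}
\label{sec:linear}

Let $n_2=0$. We may take $q=\wtd q=1$, so that $\xi=p$ is a weighted
least-squares fit and $\langle f-p,u\rangle_{\bw}=0$ for all
$u\in\bbP_{n_1}$. With $\cJ=\{j:w_jr_j>0\}$, define
\[
\nu(\beta)=\Bigl(\sum_{j\in\cJ}w_jr_j^{2-\beta}\Bigr)
\Bigl(\sum_{j\in\cJ}w_jr_j^{\beta}\Bigr),\qquad\beta\in\bbR.
\]

\begin{proposition}[{\cite[Proposition~4.2]{zhha}}]\label{prop:linear}
Let $n_2=0$.
\begin{itemize}
\item[\rm(i)] For $\beta>0$ we have $d_2(\wtd\bw)\ge d_2(\bw)^2/\nu(\beta)$,
and $\beta=1$ minimizes $\nu$ over $\bbR$. Thus $\beta=1$ is near-optimal, in
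the sense that it maximizes this lower bound.
\item[\rm(ii)] For $\beta\in[0,2]$ we have $d_2(\wtd\bw)\ge d_2(\bw)$.
\end{itemize}
\end{proposition}

\begin{proof}
(i) The argument for the bound is the classical one (cf.\
\cite[Chapter~13]{rice} and \cite[Theorem~3.1]{zhha}). Orthogonality gives
$d_2(\bw)=\langle f-p,f-\wtd p\rangle_{\bw}$, and so by the Cauchy--Schwarz
inequality
\[
d_2(\bw)^2\le\Bigl(\sum_{j\in\cJ}w_jr_j^{2-\beta}\Bigr)
\Bigl(\sum_{j\in\cJ}w_jr_j^\beta|f_j-\wtd p_j|^2\Bigr)
=\nu(\beta)\,d_2(\wtd\bw).
\]
The Cauchy--Schwarz inequality also gives
$\nu(1)=(\sum_{j\in\cJ}w_jr_j)^2\le\nu(\beta)$ for all real $\beta$.

(ii) By Pythagoras' theorem,
\[
H(\wtd p,1)=\|f-\wtd p\|_{\bw}^2-\|f-p\|_{\bw}^2
=\|p-\wtd p\|_{\bw}^2=G(\wtd p,1).
\]
As $\rho_j^\beta$ lies between $1$ and $\rho_j^2$, we have
$\kappa(\beta)\le1$. Hence the right side of \eqref{eq:bound} is nonnegative.
\end{proof}

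\section{Monotonicity and complementary slackness in the rational case}
\label{sec:rational}

We now prove the main theorem of \cite{zhha}. The irreducibility of $\xi$,
assumed there in part (iii), is not needed.

\begin{theorem}[{\cite[Theorem~5.1]{zhha}}]\label{thm:main}
Assume that {\rm({\bf A1})} and {\rm({\bf A2})} hold, that $d_2(\bw)$ is a
simple eigenvalue of $(A_{\bw},B_{\bw})$, and that $r_j>0$ for all $j\in\cI$.
Then there is a $\beta_0>0$ such that, for every $\beta\in(0,\beta_0)$,
\begin{itemize}
\item[\rm(i)] $d_2(\wtd\bw)\ge d_2(\bw)$;
\item[\rm(ii)] if $d_2(\wtd\bw)=d_2(\bw)$, then $r_j=c$ for all $j\in\cI$, and
in particular
\[
w_jr_j(r_j-c)=0\quad(1\le j\le m),\qquad
c=\sqrt{d_2(\bw)}\le\|f-\xi\|_\infty;
\]
\item[\rm(iii)] if $d_2(\wtd\bw)=d_2(\bw)$ and $r_j\le c$ for all
$j\notin\cI$, then $\xi$ is a minimax approximant.
\end{itemize}
\end{theorem}

\begin{proof}
The semidefinite forms $G$ and $H$ vanish at $(p,q)$, so they define forms on
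the finite-dimensional space $V/\bbC(p,q)$. There $H$ is positive definite by
\eqref{eq:kernel}. Hence, for some $\theta>0$,
\begin{equation}\label{eq:theta}
\theta\,G\le H\quad\text{on }V.
\end{equation}
Since $\rho_j>0$ for $j\in\cI$, we have $\kappa(\beta)\to0$ as $\beta\to0^+$.
Choose $\beta_0$ so that $\kappa(\beta)<\theta$ on $(0,\beta_0)$. For such
$\beta$, Theorem~\ref{thm:bound} gives
\[
\gamma\,\bigl(d_2(\wtd\bw)-d_2(\bw)\bigr)
\ge\bigl(1-\kappa(\beta)/\theta\bigr)H(\wtd p,\wtd q)\ge0,
\]
which is (i).

If $d_2(\wtd\bw)=d_2(\bw)$, this forces $H(\wtd p,\wtd q)=0$. So
$(\wtd p,\wtd q)=\lambda(p,q)$ with $\lambda\ne0$, and \eqref{eq:gain} becomes
\[
0=|\lambda|^2c^2\sum_{j\in\cI}w_j|q_j|^2(\rho_j^\beta-1)(\rho_j^2-1).
\]
Each term is positive unless $\rho_j=1$, and (ii) follows.

In the situation of (iii), part (ii) and \eqref{eq:weak} give
$\|f-\xi\|_\infty=c\le\eta_\infty$.
\end{proof}

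\begin{remark}
If the assumptions hold at every step and each exponent is chosen as in the
theorem, then the sequence $d_2(\bw^{(k)})$ is nondecreasing. It is bounded by
\eqref{eq:weak}, and so it converges. As in \cite{zhha}, it is not asserted
that the limit is the maximum of $d_2$.
\end{remark}

The proof of the results of \cite{zhha} is now complete. The rest of this
section concerns the size of $\beta_0$. It is suggested in
\cite[Remark~5.1]{zhha} that $\beta_0$ should grow with the gap between the
two smallest eigenvalues, and the admissibility of $\beta=1$ is left
undecided there. Our proof applies to every $\beta>0$ with
$\kappa(\beta)<\theta$, so we only need a value of $\theta$. For $n_2\ge1$,
define $\sigma\ge0$ by
\[
\sigma^2=\min\left\{\|fv-u\|_{\bw}^2:\ (u,v)\in V,\ \|v\|_{\bw}=1,\
\langle q,v\rangle_{\bw}=0\right\}.
\]
Under ({\bf A2}), eliminating $u$ by least squares reduces the pencil to a
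Hermitian eigenvalue problem for $v$, and $\sigma^2$ is its second smallest
eigenvalue by the Rayleigh--Ritz principle. Note that \eqref{eq:kernel}
implies $\sigma>c$.

\begin{proposition}\label{prop:explicit}
Under the assumptions of Theorem~\ref{thm:main}, let $n_2\ge1$, and let
$r_{\min}$ and $r_{\max}$ be the least and greatest of the $r_j$ with
$j\in\cI$. Then one may take
\[
\theta=\frac{\sigma^2-c^2}{(\sigma+r_{\max})^2},\qquad
\beta_0=\frac{2\theta\,r_{\min}^2}{c^2}.
\]
Moreover, {\rm(i)--(iii)} hold for $\beta=1$ whenever
$c/(c+r_{\min})<\theta$.
\end{proposition}

\begin{proof}
To check \eqref{eq:theta} at $(u,v)$, we may subtract a multiple of $(p,q)$
and assume $\langle q,v\rangle_{\bw}=0$. With $N=\|fv-u\|_{\bw}$ we then have
$\|v\|_{\bw}\le N/\sigma$. Therefore
\[
H(u,v)\ge\Bigl(1-\frac{c^2}{\sigma^2}\Bigr)N^2,\qquad
G(u,v)=\|(fv-u)-(f-\xi)v\|_{\bw}^2
\le\Bigl(1+\frac{r_{\max}}{\sigma}\Bigr)^2N^2,
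\]
which gives the stated $\theta\in(0,1)$.

Put $\rho=r_{\min}/c$. Since $c^2$ is the mean of the $r_j^2$ with weights
$w_j|q_j|^2$, we have $\rho\le1$ and so $\beta_0<2$. For $0<\beta<\beta_0$,
the mean value theorem for $s\mapsto s^{\beta/2}$ on $[\rho^2,\infty)$ gives
$\kappa(\beta)\le\frac\beta2\rho^{\beta-2}\le\beta/(2\rho^2)<\theta$. Finally,
$\kappa(1)\le1/(1+\rho)=c/(c+r_{\min})$.
\end{proof}

These conditions are only sufficient, and they are restrictive when
$r_{\min}/c$ is small. However, no positive exponent is admissible at all
weight vectors, even for fixed data.

\begin{example}\label{ex:four}
Let $n_1=n_2=1$, and take the nodes $\pm1,\pm2$ with $f(\pm1)=0$ and
$f(\pm2)=1$. For $t>0$, let $\bw(t)$ give the weight $1/(2+2t)$ to each of
$\pm1$ and $t/(2+2t)$ to each of $\pm2$. For $u=a_0+a_1x$ and $v=b_0+b_1x$,
\[
\frac{\|fv-u\|_{\bw(t)}^2}{\|v\|_{\bw(t)}^2}
=\frac{|a_0|^2+t|b_0-a_0|^2+|a_1|^2+4t|b_1-a_1|^2}
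{(1+t)|b_0|^2+(1+4t)|b_1|^2}.
\]
Minimizing over $a_0$ and $a_1$ shows that the two finite eigenvalues are
$g(t)$ and $g(4t)$, where $g(t)=t/(1+t)^2=g(1/t)$. For $t<1/2$ we have
$g(t)<g(4t)$, so $d_2(\bw(t))=g(t)$ is simple, $q$ is constant, and
$\xi\equiv t/(1+t)$. The errors are $t/(1+t)$ at $\pm1$ and $1/(1+t)$ at
$\pm2$. Thus all assumptions of Theorem~\ref{thm:main} hold, and
$\wtd\bw=\bw(t^{1-\beta})$.

Given any $\beta>0$, choose $t<1/2$ so close to $1/2$ that $4t^{2-\beta}>1$.
Then $4t^{1-\beta}>1/t>1$. As $g$ is strictly decreasing on $[1,\infty)$,
\[
d_2(\wtd\bw)\le g(4t^{1-\beta})<g(1/t)=d_2(\bw(t)).
\]
For instance, with $\beta=1$ and $t=1/3$, the dual value falls from $3/16$ to
$4/25$.
\end{example}

\section{Conclusions}\label{sec:concl}

The identity \eqref{eq:identity} reduces the monotonicity of {\tt d-Lawson}
to a comparison of two Hermitian forms determined by the current iterate. For
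polynomials the two forms coincide, which gives the range $\beta\in[0,2]$. For
rational functions, simplicity of the smallest eigenvalue bounds $G$ by a
multiple of $H$, which gives the theorem of Zhang and Han with a computable
threshold $\beta_0$. Example~\ref{ex:four} shows that this threshold cannot be
chosen independently of the weights.

\end{document}
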